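# Martingale Kullback–Leibler Barycentre of Diffusions: High-Frequency Limit and Emergence of Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent who merges several diffusion models into one martingale model when the experts disagree on volatility. The dimension is arbitrary, and the experts' coefficients are smooth, bounded, time-homogeneous and uniformly elliptic. As the path laws are typically mutually singular, the agent minimises the weighted Kullback–Leibler divergence on a time grid, and we let the mesh tend to zero. We prove that the rescaled minimum converges to the value of a control problem in which volatility is priced by specific relative entropy and jumps are priced by the experts' squared Riemannian distances. The value function solves a free boundary problem for a parabolic Monge–Ampère equation. Before the terminal time, every limit point of the barycentres is a diffusion perturbed by a finite variation martingale that is inactive off the contact set. Unless all volatilities are constant, there is a smooth terminal cost for which specific relative entropy alone gives the wrong limit. For scalar experts who agree outside a bounded interval, we find an explicit necessary and sufficient condition for jumps at long horizons. In particular, the barycentre of a Brownian motion and one smooth diffusion can jump.

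**Keywords.** Kullback–Leibler, Barycentre, Model Combination, Specific Relative Entropy, Martingales, Monge–Ampère Equation, Jumps

## 1. Introduction

A modeller who holds several credible models often needs a single one to work with. A classical choice is the logarithmic pool, which minimises the weighted Kullback–Leibler (KL) divergence to the given models [16]. Jaimungal and Pesenti [19] carried this idea to continuous time. For diffusions with different drifts and a common volatility, they found the dynamics of the KL barycentre, also under expectation constraints that express an agent's beliefs. They note that different volatilities make the divergence infinite, and suggest a regularisation whose limit they do not analyse. The restriction matters in finance, where diffusion pricing models for the same assets are all martingales and can differ only in volatility.

This work treats experts who disagree on volatility, and requires the combined model to be a martingale. When observed at $n$ dates, the experts' models are equivalent, so they have a KL barycentre among martingale laws. We ask what it becomes as $n\to\infty$, without adding any penalty or any bound on the candidates.

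The literature suggests an answer. For regular martingale diffusions, the KL divergence per date converges to Gantert's specific relative entropy, an integral functional of the volatilities [15, 5, 4]. Functionals of this kind have been used for calibration since [3], and lead to Monge–Ampère equations [6]. One therefore expects the limit to be the diffusion with least weighted specific relative entropy. The convergence results for optimal values that we know of concern one Brownian reference model. Cohen and Dolinsky [9] and Dolinsky and Zhang [11] treat exponential hedging in the Bachelier model. Benamou et al. [7] treat semimartingale transport, with bounds on the characteristics and a moment constraint that rules out jumps.

We show that the expected answer is in general false. A large displacement can be made by diffusing quickly or in one step, and both cost entropy of order $n$. With constant volatilities the two costs agree. With state-dependent volatilities the single step can be strictly cheaper.

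Our results hold for smooth, bounded, time-homogeneous and uniformly elliptic coefficients. First, we identify the limiting value in every dimension (Theorem 3.3). Second, we show that it solves a free boundary problem and describe the dynamics of all limit points (Theorems 3.4 and 3.5). Third, for terminal costs satisfying a convexity condition, we determine exactly when specific relative entropy gives the right value (Theorem 4.2). It does so for all such costs only when every volatility is constant (Theorem 4.4). This applies already to a single expert, that is, to entropy calibration with a local volatility prior. Fourth, for scalar experts who agree outside a bounded interval, we obtain an explicit criterion for the pure barycentre to jump (Theorem 4.5). When jumps occur, we do not prove that the limit point is unique.

Other approaches change the criterion. Vecer [26] combines diffusions with different volatilities by replacing the divergent part of the KL divergence with a chosen Bures–Wasserstein penalty. Buet-Golfouse et al. [8] replace the grid by Poisson approximations. We keep the KL divergence and the experts' exact transition laws. Our proofs borrow duality through smooth subsolutions [12], Krylov's shaking of coefficients [22], Perron's method [17], and an argument of Aldous [1].

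Section 2 sets up and solves the problem on a grid, and Section 3 passes to the limit. Section 4 decides between diffusion and jumps. Section 5 incorporates the agent's beliefs.

## 2. Martingale Kullback–Leibler barycentre

### 2.1. Experts' models and the agent's problem

Fix $T>0$, $x_0\in\mathbb R^d$, and weights $\pi_1,\dots,\pi_K>0$ that sum to one. Expert $k$ believes that
$$dX_t=\mu^{(k)}(X_t)\,dt+\sigma^{(k)}(X_t)\,dW^{(k)}_t,\qquad X_0=x_0 .$$
We write $\Sigma_k:=\sigma^{(k)}\sigma^{(k)\intercal}$, and $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives. The following assumption is in force throughout.

**Assumption 2.1 (Regularity of Expert Models).** For each $k$, we have $\mu^{(k)},\Sigma_k\in C_b^\infty$ and $\Lambda^{-1}I\le\Sigma_k\le\Lambda I$ for some $\Lambda<\infty$.

Let $h:=T/n$, $t_i:=ih$ and $\Delta_i:=X_{t_{i+1}}-X_{t_i}$. Let $\mathbb P^{(k)}_n$ be expert $k$'s law of $(X_{t_0},\dots,X_{t_n})$, and let $\mathcal Q_n$ be the set of laws under which this sequence is a martingale starting at $x_0$. Given $\mathbb R^m$-valued functions $\mathbf f,\mathbf g\in C_b^\infty$, the agent solves
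$$\inf_{\mathbb Q\in\mathcal Q_n}\ h\sum_k\pi_k\,\mathcal H\big[\mathbb Q\,\|\,\mathbb P_n^{(k)}\big]\quad\text{s.t.}\quad\mathbb E^{\mathbb Q}[Y_n]=0,\qquad Y_n:=h\sum_{i<n}\mathbf g(t_i,X_{t_i})+\mathbf f(X_T),\tag{$P_n$}$$
where $\mathcal H$ is the KL divergence. For a multiplier $\eta\in\mathbb R^m$, put $f=\eta\cdot\mathbf f$ and $g=\eta\cdot\mathbf g$. The Lagrangian is
$$S_n(\mathbb Q):=h\sum_k\pi_k\,\mathcal H\big[\mathbb Q\,\|\,\mathbb P_n^{(k)}\big]+\mathbb E^{\mathbb Q}\Big[h\sum_{i<n}g(t_i,X_{t_i})+f(X_T)\Big].$$

Until Section 5, $f,g\in C_b^\infty$ are arbitrary and fixed. The case $f=g=0$ is the *pure barycentre*. Adding constants to $f$ and $g$ changes no optimiser, so in the proofs of Sections 2, 3 and 4.1 we assume $f\ge1$ and $g\ge1$. Constants $C$ may change from line to line, and matrices carry the Frobenius norm.

**Definition 2.2 (Local Costs).** Let $d_k(x,y)^2$ be the infimum of $\int_0^1\dot\gamma^\intercal\Sigma_k^{-1}(\gamma)\dot\gamma\,ds$ over paths from $x$ to $y$. Set
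$$A:=\sum_k\pi_k\Sigma_k^{-1},\qquad F:=\tfrac12\sum_k\pi_k\log\det\Sigma_k .$$
The cost of a covariance $a>0$ and the cost of a jump are
$$\ell(x,a):=\tfrac12\big(\mathrm{Tr}(A(x)a)-\log\det a-d\big)+F(x),\qquad c(x,y):=\tfrac12\sum_k\pi_k\,d_k(x,y)^2 .$$
We put $\ell=+\infty$ for singular $a$, and $\bar\ell(t,x,a):=\ell(x,a)+g(t,x)$.

Note that $\ell(x,a)=\sum_k\pi_k\mathcal H[N(0,a)\|N(0,\Sigma_k(x))]\ge0$. The two costs give rise to the operators
$$\mathcal G(x,\Theta):=\inf_{a>0}\big\{\tfrac12\mathrm{Tr}(a\Theta)+\ell(x,a)\big\}=\tfrac12\log\det\big(A(x)+\Theta\big)+F(x),$$
$$\mathcal J\varphi(t,x,y):=c(x,y)+\varphi(t,y)-\varphi(t,x)-\nabla\varphi(t,x)\cdot(y-x).$$
If $A+\Theta>0$, the infimum is attained at $a=(A+\Theta)^{-1}$. Otherwise $\mathcal G=-\infty$.

We record some elementary bounds. A minimising path from $x$ to $x+z$ has Euclidean length at most $\Lambda|z|$, and
$$\frac{|z|^2}{2\Lambda}\le c(x,x+z)\le\frac{\Lambda|z|^2}2,\qquad\big|c(x,x+z)-\tfrac12z^\intercal A(x)z\big|\le C|z|^3.\tag{2.1}$$
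Since $1+\mathrm{Tr}\,a\le C\bar\ell$, for $|e|\le1$ and $r\in[\frac12,2]$ we have
$$\bar\ell(s,x+e,ra)\le\big(1+C(|s-t|+|e|+|r-1|)\big)\,\bar\ell(t,x,a).\tag{2.2}$$
Moreover, if $\Phi(e)$ is any of $\bar\ell(t,x+e,a)$, $c(x+e,y+e)$ and $f(x+e)$, then
$$\Phi(e)\le(1+C|e|)\Phi(0),\qquad\Phi(e)+\Phi(-e)\le(2+C|e|^2)\Phi(0).\tag{2.3}$$
For $c$, this follows by translating the minimising paths.

Let $p_h^k(x,y)$ be the transition density of expert $k$. It is continuous and has the following classical properties for $h\le T$.

* **(K1)** [2] We have $C^{-1}e^{-C|z|^2/h}\le h^{d/2}p_h^k(x,x+z)\le Ce^{-|z|^2/(Ch)}$.
* **(K2)** [13] As $h\to0$, $h^{d/2}p^k_h(x,x+\sqrt h\,\xi)$ tends to the $N(0,\Sigma_k(x))$ density at $\xi$, uniformly in $x$ and in bounded $\xi$.
* **(K3)** [25, 24] As $h\to0$, $h\log p_h^k(x,y)\to-\frac12d_k(x,y)^2$.

### 2.2. Value function on a grid

Put $m_h:=\prod_k(p_h^k)^{\pi_k}$. The cost of one step from $x$ to a law $q$ is
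$$\mathcal E_h(x,q):=h\sum_k\pi_k\mathcal H\big[q\,\|\,p_h^k(x,\cdot)\big]=h\int q(y)\log\frac{q(y)}{m_h(x,y)}\,dy .$$
Define $L_n(T,\cdot):=f$ and, backwards in time,
$$L_n(t_i,x):=hg(t_i,x)-h\log\min_{\gamma\in\mathbb R^d}\int m_h(x,y)\,e^{(\gamma\cdot(y-x)-L_n(t_{i+1},y))/h}\,dy.\tag{2.4}$$
For $K=1$, this is the recursion for the certainty equivalent of an investor with exponential utility and risk aversion $1/h$ who trades on the grid. The next result is the usual exponential form of a minimal entropy martingale measure [14].

**Proposition 2.3 (Barycentre on a Grid).** Let $q_i^*(x,\cdot)$ be the normalised integrand in (2.4) at the minimising $\gamma$, and let $\mathbb Q_n^*$ be the Markov law with these kernels. Then $\mathbb Q_n^*\in\mathcal Q_n$, and
$$S_n(\mathbb Q)=L_n(0,x_0)+h\,\mathcal H[\mathbb Q\,\|\,\mathbb Q_n^*]\qquad\text{for all }\mathbb Q\in\mathcal Q_n.\tag{2.5}$$
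In particular, $\mathbb Q_n^*$ is the unique minimiser of $S_n$.

*Proof.* Suppose that $L_n(t_{i+1},\cdot)$ is bounded and continuous. By (K1), the integral in (2.4) is finite and continuous in $(x,\gamma)$. It is strictly convex and coercive in $\gamma$. Its minimiser is thus continuous in $x$, and the first order condition says that $q_i^*(x,\cdot)$ has mean $x$. For any $q$ with mean $x$, expanding the logarithm gives
$$hg(t_i,x)+\mathcal E_h(x,q)+\int L_n(t_{i+1},y)\,q(dy)=L_n(t_i,x)+h\mathcal H[q\,\|\,q_i^*(x,\cdot)].\tag{2.6}$$
The choices $q=q_i^*$ and $q=N(x,hI)$ bound $L_n(t_i,\cdot)$ from below and above, which closes the induction. Summing (2.6) and using the chain rule for entropy gives (2.5). ∎

The entropy inequality and (K1) give $\int|y-x|^2q(dy)\le C(\mathcal E_h(x,q)+h)$. Hence
$$\mathbb E^{\mathbb Q}\sum_i|\Delta_i|^2\le C\big(1+S_n(\mathbb Q)\big).\tag{2.7}$$

### 2.3. The cost of a single step

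Let $a>0$, and let $Z$ have a bounded and compactly supported density. By (K1)–(K3) and dominated convergence,
$$h^{-1}\mathcal E_h\big(x,N(x,ha)\big)\to\ell(x,a),\qquad\mathcal E_h\big(x,\mathrm{Law}(x+Z)\big)\to\mathbb E\,c(x,x+Z).\tag{2.8}$$
Both left sides are bounded uniformly in $x$ and $h$.

A lower bound valid for all $q$ needs a Gaussian estimate with the sharp constant. Such estimates are known [10, 24], and we include a short proof.

**Lemma 2.4 (Sharp Gaussian Bound).** For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all small $h$ and all $x,y$,
$$m_h(x,y)\le C_\varepsilon h^{-d/2}e^{-(1-\varepsilon)c(x,y)/h}.$$

*Proof.* Fix $k,x,y$ and put $D=d_k(x,y)$. Let $\psi$ be $d_k(x,\cdot)$ mollified at scale $\sqrt h$. Then
$$|\psi-d_k(x,\cdot)|\le C\sqrt h,\qquad\nabla\psi^\intercal\Sigma_k\nabla\psi\le1+C\sqrt h,\qquad|\nabla^2\psi|\le C/\sqrt h .$$
Let $X$ follow expert $k$'s model from $x$. For $\theta\ge0$ and $s\le h$, Itô's formula for $e^{\theta\psi}$ gives
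$$\mathbb E\,e^{\theta d_k(x,X_s)}\le\exp\big(\tfrac12\theta^2h(1+C\sqrt h)+C\theta\sqrt h\big).$$
By (K1), Young's inequality and the triangle inequality,
$$p^k_{\varepsilon h}(w,y)\le C_\varepsilon h^{-d/2}\exp\big(C\varepsilon\theta^2h-\theta D+\theta d_k(x,w)\big).$$
Insert both bounds in $p_h^k(x,y)=\mathbb E\,p^k_{\varepsilon h}(X_{(1-\varepsilon)h},y)$, with $\theta=D/h$ and $h\le\varepsilon^2$. Since $CD/\sqrt h\le\varepsilon D^2/h+C_\varepsilon$, we get
$$p_h^k(x,y)\le C_\varepsilon h^{-d/2}e^{-(1-C\varepsilon)D^2/(2h)} .$$
Rename $\varepsilon$ and take the geometric mean over $k$. ∎

For a function $\varphi$ and a law $q$ with mean $x$, define the excess cost
$$\mathcal R_i^\varphi(x,q):=hg(t_i,x)+\mathcal E_h(x,q)+\int\varphi(t_{i+1},y)\,q(dy)-\varphi(t_i,x).$$
Let $q_i$ be the conditional law of $X_{t_{i+1}}$ given the past under $\mathbb Q\in\mathcal Q_n$. If $\varphi$ is bounded and $\varphi(T,\cdot)\le f$, telescoping gives
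$$\mathbb E^{\mathbb Q}\sum_i\mathcal R_i^\varphi(X_{t_i},q_i)\le S_n(\mathbb Q)-\varphi(0,x_0).\tag{2.9}$$
All our lower bounds come from the next lemma, with different choices of $r$.

**Lemma 2.5 (One-Step Verification).** Let $\nu>0$, and let $\varphi\in C_b^\infty$ satisfy $\partial_t\varphi+\mathcal G(x,\nabla^2\varphi)+g\ge0$. Fix $i$ and $x$. Let $U$ be symmetric with $|U|\le1$, and let $r$ be a Borel function of at most quadratic growth such that
$$r(z)=\tfrac12z^\intercal Uz\ \text{ for }|z|\le\nu,\qquad\mathcal J\varphi(t_{i+1},x,x+z)-r(z)\ge\nu|z|^2\ \text{ for all }z.$$
Then every $q$ with mean $x$ and finite cost satisfies
$$\mathcal R_i^\varphi(x,q)\ge\int r(y-x)\,q(dy)+h\big(\mathcal G(x,\nabla^2\varphi-U)-\mathcal G(x,\nabla^2\varphi)\big)-o(h).$$
Here $\nabla^2\varphi$ is evaluated at $(t_{i+1},x)$, and $o(h)$ is uniform in $i,x,q,U,r$.

*Proof.* Put $\Theta=\nabla^2\varphi-U$ and
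$$R(z)=\mathcal J\varphi(t_{i+1},x,x+z)-c(x,x+z)-r(z).$$
Then $R(z)=\frac12z^\intercal\Theta z+O(|z|^3)$ for $|z|\le\nu$, and $R+c\ge\nu|z|^2$. By (2.1), $A(x)+\Theta\ge2\nu I$. The Gibbs variational principle gives
$$\mathcal E_h(x,q)+\int R(y-x)\,q(dy)\ge-h\log\int h^{d/2}m_h(x,x+\sqrt h\xi)\,e^{-R(\sqrt h\xi)/h}\,d\xi .$$
By Lemma 2.4 with $\varepsilon\le\nu/\Lambda$, the last integrand is at most $Ce^{-\nu|\xi|^2/2}$. By (K2), it differs by $o(1)$, uniformly for bounded $\xi$, from
$$(2\pi)^{-d/2}e^{-F(x)}e^{-\xi^\intercal(A(x)+\Theta)\xi/2}.$$
This function has integral $e^{-\mathcal G(x,\Theta)}$, which is bounded away from zero. So the right side above is $h\mathcal G(x,\Theta)+o(h)$.

As $q$ has mean $x$, we have $\int(R+r)(y-x)\,q(dy)=\int\varphi(t_{i+1},y)\,q(dy)-\varphi(t_{i+1},x)$. The assumption on $\varphi$ gives
$$\varphi(t_{i+1},x)-\varphi(t_i,x)+hg(t_i,x)\ge-h\mathcal G(x,\nabla^2\varphi)-Ch^2 .$$
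Adding these relations proves the claim. ∎

## 3. The high-frequency limit

### 3.1. Limiting value function

For $t<T$, let $\mathcal M(t,x)$ be the class of square integrable càdlàg martingales on $[t,T]$, on arbitrary filtered spaces, with $X_t=x$ and $d\langle X^c\rangle_s=\alpha_s\,ds$ for some $\alpha$. Define
$$S(X):=\mathbb E\Big[\int_t^T\bar\ell(s,X_s,\alpha_s)\,ds+\sum_{t<s\le T}c(X_{s-},X_s)+f(X_T)\Big],\qquad L(t,x):=\inf_{X\in\mathcal M(t,x)}S(X),$$
and put $L(T,\cdot):=f$. For continuous $X$ and $f=g=0$, $S$ is the weighted specific relative entropy in its integral form.

We call a bounded measurable function $w$ on $(0,T)\times\mathbb R^d$ a *subsolution* if the following hold.

* **(S1)** For each constant $a>0$, $\partial_tw+\frac12\mathrm{Tr}(a\nabla^2w)+\bar\ell(t,x,a)\ge0$ in distributions.
* **(S2)** For each centred $Z$ with a bounded and compactly supported density, $w(t,x)\le\mathbb E[w(t,x+Z)+c(x,x+Z)]$ a.e.
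* **(S3)** For some $C$, $w(t,x)\le f(x)+C(T-t)$ a.e.

**Lemma 3.1 (Regularity).** The function $L$ is a subsolution. On $[0,T)\times\mathbb R^d$, its weak derivatives satisfy
$$|L|+|\nabla L|+|\nabla^2L|+(T-t)|\partial_tL|\le C.$$
On this set, $L$ and $\nabla L$ are continuous and $\mathcal JL\ge0$.

*Proof.* Let $B$ be a Brownian motion. Taking $X=x+B_{\cdot-t}$ shows $0\le L\le f+C(T-t)$, which includes (S3).

Translate a nearly optimal martingale by $\pm e$. By (2.3), $L(t,\cdot)$ is Lipschitz and semiconcave, uniformly in $t$. An affine time change from $[t,T]$ to $[t',T]$ multiplies $\alpha$ by $(T-t)/(T-t')$ and leaves the jumps unchanged. So (2.2) gives the bound on $\partial_tL$.

Next, for $t<s<T$ and $X\in\mathcal M(t,x)$,
$$L(t,x)\le\mathbb E\Big[\int_t^s\bar\ell(u,X_u,\alpha_u)\,du+\sum_{t<u\le s}c(X_{u-},X_u)+L(s,X_s)\Big].\tag{3.1}$$
To see this, partition $\mathbb R^d$ into small cubes. For each cube choose an independent, nearly optimal martingale starting from its centre at time $s$. Continue $X$ by the appropriate translate, and control the error by (2.3).

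Apply (3.1) to $x+a^{1/2}B_{\cdot-t}$ with $s=t+h$. Multiply by a test function $\chi\ge0$, integrate in $(t,x)$, move the difference quotient onto $\chi$, and let $h\to0$. This gives (S1).

Apply (3.1) to a Brownian motion that makes an independent, bounded, centred jump $Z$ at time $s$, and let $s\downarrow t$. This gives the inequality in (S2) everywhere, for every such $Z$. The choice $Z=\pm e$ shows that $L(t,\cdot)$ is uniformly semiconvex. Thus $\nabla^2L$ is bounded, and $\nabla L$ is jointly continuous by interpolation.

Finally, let $Z$ equal $z$ with probability $p$ and $-pz/(1-p)$ otherwise. Dividing by $p$ and letting $p\to0$ gives $\mathcal JL(t,x,x+z)\ge0$. ∎

Fix a smooth probability density $\zeta$ with compact support in $(0,1)\times\{|e|<1\}$.

**Lemma 3.2 (Smoothing).** Let $w$ be a subsolution. For a large constant $C_1$ and small $\varepsilon>0$, the function
$$\varphi_\varepsilon(t,x):=(1-C_1\varepsilon)\int w\big((1-\varepsilon/T)t+\varepsilon s,\ x+\varepsilon e\big)\,\zeta(s,e)\,ds\,de$$
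lies in $C_b^\infty([0,T]\times\mathbb R^d)$ and satisfies
$$\partial_t\varphi_\varepsilon+\mathcal G(x,\nabla^2\varphi_\varepsilon)+g\ge0,\qquad\mathcal J\varphi_\varepsilon\ge\varepsilon c,\qquad\varphi_\varepsilon(T,\cdot)\le f.\tag{3.2}$$
Moreover, $\varphi_\varepsilon\le L$ everywhere and $w\le L$ a.e.

*Proof.* Put $r=1-\varepsilon/T$. Averaging (S1) with the matrix $a/r$ and using (2.2) gives
$$\partial_t\varphi_\varepsilon+\tfrac12\mathrm{Tr}(a\nabla^2\varphi_\varepsilon)\ge-(1-C_1\varepsilon)(1+C\varepsilon)\,\bar\ell(t,x,a).$$
Choose $C_1$ so that $(1-C_1\varepsilon)(1+C\varepsilon)\le1-\varepsilon$. The first inequality in (3.2) follows because $a$ is arbitrary.

Likewise, (S2) and (2.3) give
$$\varphi_\varepsilon(t,x)\le\mathbb E\big[\varphi_\varepsilon(t,x+Z)+(1-\varepsilon)c(x,x+Z)\big].$$
By continuity this extends to all bounded centred $Z$. The two-point laws used above then give the second inequality. The third follows from (S3) and $f\ge1$, after enlarging $C_1$.

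For $X\in\mathcal M(t,x)$, Itô's formula and (3.2) give $S(X)\ge\varphi_\varepsilon(t,x)$. Thus $\varphi_\varepsilon\le L$. The last claim follows since $\varphi_\varepsilon\to w$ at Lebesgue points. ∎

From now on, $\varphi_\varepsilon$ denotes the smoothing of $w=L$. By Lemma 3.1,
$$0\le L(0,x_0)-\varphi_\varepsilon(0,x_0)\le C\varepsilon.\tag{3.3}$$

**Theorem 3.3 (Limiting Value Function).** Under Assumption 2.1, for all $f,g\in C_b^\infty$ and $x_0\in\mathbb R^d$,
$$\lim_{n\to\infty}\ \min_{\mathbb Q\in\mathcal Q_n}S_n(\mathbb Q)=L(0,x_0).$$
Moreover, $L$ is the largest subsolution. It does not depend on the experts' drifts.

*Proof.* Lemmas 3.1 and 3.2 show that $L$ is the largest subsolution.

For the lower bound, apply Lemma 2.5 to $\varphi_\varepsilon$ with $r=0$ and $U=0$. By (2.9), $\liminf_nL_n(0,x_0)\ge\varphi_\varepsilon(0,x_0)$. Now use (3.3).

For the upper bound, extend $L_n$ to be constant in time on each $[t_i,t_{i+1})$. By (2.6), for $t\in[t_i,t_{i+1})$ and every $q$ with mean $x$,
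$$L_n(t,x)\le hg(t_i,x)+\mathcal E_h(x,q)+\int L_n(t+h,y)\,q(dy).\tag{3.4}$$
Iterating with $q=N(x,hI)$ gives, for $i\le j$,
$$0\le L_n(t_i,x)\le\mathbb E\,L_n(t_j,x+B_{t_j-t_i})+C(t_j-t_i).\tag{3.5}$$
In particular, the $L_n$ are uniformly bounded. Pass to a subsequence along which $L_n(0,x_0)$ tends to its upper limit and $L_n\to w$ weak-$*$ in $L^\infty$.

We check that $w$ is a subsolution. Take $q=N(x,ha)$ in (3.4), divide by $h$, and test against a smooth, compactly supported $\chi\ge0$. The functions
$$h^{-1}\big(\mathbb E\,\chi(t-h,x-a^{1/2}B_h)-\chi(t,x)\big)$$
converge in $L^1$ to $-\partial_t\chi+\frac12\mathrm{Tr}(a\nabla^2\chi)$. Together with (2.8), this gives (S1). Taking $q=\mathrm{Law}(x+Z)$, without dividing by $h$, gives (S2). Finally, (3.5) with $j=n$ gives (S3). Hence $w\le L$ a.e.

Now average (3.5), with $i=0$, over $t_j\in(\rho,2\rho)$. The Gaussian kernels converge in $L^1$, so
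$$\limsup_nL_n(0,x_0)\le\frac1\rho\int_\rho^{2\rho}\mathbb E\,w(s,x_0+B_s)\,ds+C\rho .$$
Replace $w$ by $L$ and let $\rho\to0$. ∎

### 3.2. A free boundary problem

The Hamilton–Jacobi–Bellman equation for continuous martingales is
$$\partial_tv+\tfrac12\log\det\big(A+\nabla^2v\big)+F+g=0.\tag{MA}$$
We show that $L$ solves it outside the *contact set*
$$\Gamma:=\big\{(t,x)\in[0,T)\times\mathbb R^d:\ \mathcal JL(t,x,y)=0\text{ for some }y\ne x\big\}.$$

Let $\mathcal G^\lambda$ be defined like $\mathcal G$, with the infimum restricted to $\lambda^{-1}I\le a\le\lambda I$. We use the Evans–Krylov theory for the uniformly parabolic Bellman equation $\partial_tv+\mathcal G^\lambda(x,\nabla^2v)+g=0$, see [21, Chapter 6] and [27].

* **(EK1)** An a.e. solution on an open set with bounded weak derivatives $\partial_tv$ and $\nabla^2v$ is locally in a parabolic Hölder class $C^{2,\alpha}$.
* **(EK2)** The Cauchy problem with $v(T,\cdot)=f$ has a solution with finite parabolic $C^{2,\alpha}$ norm on $[0,T]\times\mathbb R^d$.

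**Theorem 3.4 (Free Boundary Problem).** Under the assumptions of Theorem 3.3, the following hold.

1. For each $T'<T$ there are $\kappa,\delta>0$ such that $\kappa I\le A+\nabla^2L\le\kappa^{-1}I$ a.e. on $[0,T']\times\mathbb R^d$. For $t\le T'$, we have $\mathcal JL(t,x,x+z)\ge\kappa|z|^2/4$ unless $\delta<|z|<1/\delta$. The set $\Gamma$ is closed in $[0,T)\times\mathbb R^d$.
2. We have $\partial_tL+\mathcal G(x,\nabla^2L)+g\ge0$ a.e. On $((0,T)\times\mathbb R^d)\setminus\Gamma$, the function $L$ is smooth and solves (MA).

*Proof.* Applying (S1) to a countable dense set of matrices gives the inequality in 2. By Lemma 3.1, the matrix $A+\nabla^2L$ is then positive, bounded, and has determinant at least $e^{-C/(T-t)}$. This gives the two-sided bound in 1.

After decreasing $\kappa$, the same bound holds for $\varphi_\varepsilon$ with $\varepsilon$ small. By Taylor's formula and (2.1), there is $\delta>0$, independent of $\varepsilon$, such that for $t\le T'$,
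$$\kappa I\le A+\nabla^2\varphi_\varepsilon\le\kappa^{-1}I,\qquad\mathcal J\varphi_\varepsilon(t,x,x+z)\ge\tfrac\kappa4|z|^2\ \text{ for }|z|\le\delta.\tag{3.6}$$
Letting $\varepsilon\to0$ bounds $\mathcal JL$ for small $z$. For large $z$, use $\mathcal JL\ge|z|^2/(2\Lambda)-C|z|$. By compactness of the remaining range of $z$, the set $\Gamma$ is closed. For the same reason, each compact $D\subset([0,T)\times\mathbb R^d)\setminus\Gamma$ has $\kappa_D>0$ with
$$\mathcal JL(t,x,x+z)\ge\kappa_D|z|^2\qquad\text{for }(t,x)\in D\text{ and all }z.\tag{3.7}$$

We next show that (MA) holds a.e. off $\Gamma$. At almost every $(\bar t,\bar x)$, the function $L$ has a parabolic Taylor polynomial $P$ whose coefficients are its weak derivatives. That is, $L-P=o(\varrho)$ with $\varrho:=|t-\bar t|+|x-\bar x|^2$. Suppose that such a point lies outside $\Gamma$ and that the inequality in 2 is strict there.

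Fix a compact neighbourhood $D$ as in (3.7). Take $\beta>0$ small, and then $\rho>0$ so small that $|L-P|\le\beta\varrho/4$ on $\mathcal O:=\{\varrho<\rho^2\}\subset D$. Define
$$\chi:=P-\beta\varrho+\beta\rho^2/4,\qquad w:=\max(L,\chi)\text{ on }\mathcal O,\qquad w:=L\text{ elsewhere}.$$
Then $w>L$ near $(\bar t,\bar x)$, and $w=L$ where $\varrho>\rho^2/3$. For small $\beta$ and $\rho$, the function $\chi$ satisfies (S1) on $\mathcal O$. The maximum of two subsolutions of a linear parabolic equation is a subsolution, so $w$ satisfies (S1). It clearly satisfies (S3).

Since $w\ge L$, (S2) holds where $w=L$. At a point $(t,x)$ with $w>L$, it suffices to show that
$$c(x,x+z)+w(t,x+z)-\chi(t,x)-\nabla\chi(t,x)\cdot z\ge0\qquad\text{for all }z.$$
If $(t,x+z)\in\mathcal O$, this follows from $w\ge\chi$, from (2.1), and from $A(\bar x)+\nabla^2\chi>0$. Otherwise $|z|\ge\rho/3$. At $(t,x)$ we have $|\chi-L|\le\beta\rho^2$, and interpolation with the Hessian bound gives $|\nabla\chi-\nabla L|\le C\sqrt\beta\rho$. By (3.7), the left side is then at least $(\kappa_D-C\sqrt\beta)|z|^2\ge0$.

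So $w$ is a subsolution, contradicting Lemma 3.2. Hence $L$ solves (MA) a.e. off $\Gamma$. By 1, it locally solves the equation with $\mathcal G^\lambda$ for large $\lambda$. Now (EK1) and the Schauder estimates give smoothness. ∎

### 3.3. Dynamics of the barycentre

Call a sequence $\mathbb Q_n\in\mathcal Q_n$ *asymptotically optimal* if $S_n(\mathbb Q_n)\to L(0,x_0)$. The barycentres $\mathbb Q_n^*$ are an example. We view $X$ under $\mathbb Q_n$ as a right-continuous step process $X^n$ that is constant after $T$.

By (2.7), the $X^n$ are martingales bounded in $L^2$. By Meyer and Zheng [23], their laws are relatively compact on the càdlàg paths with the topology of convergence in measure, and every limit point is a martingale law. Along a further subsequence, the finite-dimensional laws converge for times in a set of full Lebesgue measure. "Limit point" always refers to this topology.

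Put $a_\varepsilon:=(A+\nabla^2\varphi_\varepsilon)^{-1}$. Let $a^*$ be the limit of $a_\varepsilon$ along $\varepsilon=4^{-j}$ where it exists, and $I$ elsewhere. Then
$$a^*=(A+\nabla^2L)^{-1}$$
almost everywhere, and at every point of $(0,T)\times\mathbb R^d$ outside $\Gamma$.

**Theorem 3.5 (Barycentre Dynamics).** Under the assumptions of Theorem 3.3, let $(\mathbb Q_n)$ be asymptotically optimal and let $T'<T$. Every limit point is the law of a process satisfying
$$X_t=x_0+\int_0^ta^*(s,X_s)^{1/2}\,dW_s+N_t,\qquad t<T',$$
where $W$ is a Brownian motion and $N$ is a martingale of integrable variation, with $N_{0-}=0$. Almost surely, if $(s,X_s)\notin\Gamma$, then $N$ is constant on $[s,\tau_s\wedge T')$, where $\tau_s:=\inf\{u>s:(u,X_{u-})\in\Gamma\}$.

*Proof.* Take $\kappa,\delta$ from (3.6). Sums run over $t_{i+1}\le T'$. Under $\mathbb Q_n$, set
$$b_i:=\mathbb E\big[\Delta_i1_{|\Delta_i|\le\delta}\mid\mathcal F_{t_i}\big],\qquad V_i:=\mathbb E\big[\Delta_i\Delta_i^\intercal1_{|\Delta_i|\le\delta}\mid\mathcal F_{t_i}\big].$$

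*Step 1: consequences of optimality.* Fix $0<\rho\le\delta$ and a small $\varepsilon$ with $\sqrt\varepsilon\le\kappa/8$. Apply Lemma 2.5 to $\varphi_\varepsilon$ at $x=X_{t_i}$, with
$$r(z)=\tfrac12\mathcal J\varphi_\varepsilon(t_{i+1},x,x+z)\,1_{|z|>\rho}+\tfrac12z^\intercal Uz\,1_{|z|\le\delta}.$$
Here $U$ has norm $\sqrt\varepsilon$ and points in the direction of $V_i-ha_\varepsilon(t_{i+1},x)$. The lemma applies because (3.6) and (3.2) give $\mathcal J\varphi_\varepsilon-r\ge\frac14\mathcal J\varphi_\varepsilon\ge\frac\varepsilon4c$. Also,
$$\mathcal G(x,\nabla^2\varphi_\varepsilon-U)-\mathcal G(x,\nabla^2\varphi_\varepsilon)\ge-\tfrac12\mathrm{Tr}(a_\varepsilon U)-C\varepsilon .$$
For the steps after $T'$, use $r=0$. Then (2.9) and (3.3) yield
$$\limsup_n\mathbb E\sum_i\Big(\mathcal J\varphi_\varepsilon(t_{i+1},X_{t_i},X_{t_{i+1}})1_{|\Delta_i|>\rho}+\sqrt\varepsilon\,\big|V_i-ha_\varepsilon(t_{i+1},X_{t_i})\big|\Big)\le C\varepsilon.\tag{3.8}$$
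Let $D$ be as in (3.7). Near $D$, we have $\varphi_\varepsilon\to L$ and $\nabla\varphi_\varepsilon\to\nabla L$ uniformly, and the first convergence is uniform in all of space. Letting $\varepsilon\to0$ in (3.8), and using (3.6) and (3.7), we obtain
$$\mathbb E\sum_i|\Delta_i|\,1_{\rho<|\Delta_i|\le\delta}\to0,\qquad\mathbb E\sum_i|\Delta_i|\,1_{|\Delta_i|>\delta}\,1_D(t_i,X_{t_i})\to0.\tag{3.9}$$

*Step 2: decomposition.* Up to $T'$, write $X^n=x_0+M^n+N^n$, where $M^n$ has increments $\Delta_i1_{|\Delta_i|\le\delta}-b_i$. Both parts are martingales. Since $b_i=-\mathbb E[\Delta_i1_{|\Delta_i|>\delta}|\mathcal F_{t_i}]$, (2.7) bounds $\mathbb E\sum|b_i|$ and the expected variation of $N^n$. Furthermore,
$$|b_i|^2\le\rho|b_i|+\delta\,\mathbb E\big[|\Delta_i|1_{\rho<|\Delta_i|\le\delta}\mid\mathcal F_{t_i}\big].$$
As $\rho$ is arbitrary, (3.9) gives $\mathbb E\sum|b_i|^2\to0$. It also follows that the largest jump of $M^n$ tends to zero in probability.

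*Step 3: the continuous part.* We have $\langle M^n\rangle=\sum(V_i-b_ib_i^\intercal)$. By (3.8), its distance from $\sum ha_\varepsilon(t_{i+1},X_{t_i})$ in expected variation is at most $C\sqrt\varepsilon+o(1)$. Since $a_\varepsilon\le\kappa^{-1}I$, the brackets are tight with continuous limits. Hence so are the $M^n$ [18, VI.4.13].

Pass to a joint limit $(X,M)$. The $L^2$ bounds show that $X$ and $M$ are martingales in their joint filtration. The jumps of $M^n$ are bounded and vanish, so the brackets converge to $\langle M\rangle$. By Fatou's lemma, $N:=X-x_0-M$ has integrable variation, and $\langle M\rangle-\int a_\varepsilon(s,X_s)\,ds$ has expected variation at most $C\sqrt\varepsilon$.

These bounds are summable along $\varepsilon=4^{-j}$. Thus $d\langle M\rangle_s=a^*(s,X_s)\,ds$, and Lévy's characterisation provides $W$.

*Step 4: the finite variation part.* Use a Skorokhod representation and a countable family of sets $D$ whose interiors exhaust the complement of $\Gamma$. By (3.9), we may assume that almost surely $M^n\to M$ uniformly, $X^n_s\to X_s$ for a.e. $s$, and the variation of $N^n$ over steps starting in $D$ tends to zero.

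If $X_s^n\to X_s$, then $X^n_u=X_s+M_u-M_s+o(1)$ up to and including the first step out of $D$. So $X_u=X_s+M_u-M_s$ until this continuous path leaves the interior of $D$. Right-continuity extends this to all $s$. Letting $D$ increase proves the last claim. ∎

## 4. Diffusion or jumps

### 4.1. Comparison with specific relative entropy

Call $f\in C_b^\infty$ *admissible* if $A+\nabla^2f$ is uniformly positive definite. The choice $f=0$ is admissible. We first solve the problem restricted to continuous martingales. Related real Monge–Ampère flows are studied in [20].

**Proposition 4.1 (Best Continuous Model).** Let $f$ be admissible. Then (MA) with $v(T,\cdot)=f$ has a unique solution $v\in C_b^\infty([0,T]\times\mathbb R^d)$ for which $A+\nabla^2v$ is uniformly positive definite. It equals the infimum of $S$ over continuous martingales, which is attained by
$$dX_t=\big(A(X_t)+\nabla^2v(t,X_t)\big)^{-1/2}\,dW_t.\tag{4.1}$$

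*Proof.* Let $v^\lambda$ be given by (EK2). All constants below are independent of $\lambda\ge1$. By Itô's formula, $v^\lambda$ is the infimum of $S$ over continuous martingales with $\lambda^{-1}I\le\alpha\le\lambda I$. The minimising feedback is bounded and continuous, so it admits a weak solution. The translation argument of Lemma 3.1 therefore gives $\nabla^2v^\lambda\le CI$.

As $f$ is admissible and $\mathcal G^\lambda\ge\mathcal G$, the maximum principle gives $v^\lambda\ge f-C(T-t)$. Comparing $v^\lambda(t,x)$ with $v^\lambda(t-s,x)+Cs(1+T-t)$ then gives $\partial_tv^\lambda\le C$. So $\mathcal G^\lambda(x,\nabla^2v^\lambda)\ge-C$.

Let $\beta$ be the least eigenvalue of $A+\nabla^2v^\lambda$, with unit eigenvector $e$. Testing the infimum with $a=I+(r-1)ee^\intercal$ gives
$$r\beta\ge\log r-C_2\qquad\text{for }1\le r\le\lambda .$$
For large $\lambda$ we may take $r=e^{C_2+1}$, and find $\beta\ge e^{-C_2-1}$. Thus the restriction on $a$ is inactive for large $\lambda$, and $v:=v^\lambda$ solves (MA). The Schauder estimates give $v\in C_b^\infty$. Itô's formula gives the representation as an infimum, and hence uniqueness. ∎

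**Theorem 4.2 (Jump Criterion).** Let Assumption 2.1 hold, let $f$ be admissible, and let $(\mathbb Q_n)$ be asymptotically optimal.

1. If $\mathcal Jv\ge0$ on $[0,T]\times\mathbb R^d\times\mathbb R^d$, then $L=v$. If also $\mathcal Jv(t,x,y)>0$ whenever $x\ne y$, then $\mathbb Q_n$ converges in the Skorokhod topology to the law of (4.1).
2. If $\mathcal Jv<0$ somewhere, then $L(0,x)<v(0,x)$ for every $x$. Under every limit point of $(\mathbb Q_n)$, the process has a jump in $(0,T]$ with positive probability.

*Proof.* 1. We always have $L\le v$. If $\mathcal Jv\ge0$, then $v$ is a subsolution, so $v\le L$.

Under strict positivity, (3.6) holds up to $T$, and (3.7) holds for every compact $D\subset[0,T]\times\mathbb R^d$. So the proof of Theorem 3.5 applies with $T'=T$. By Doob's inequality, the paths stay in a large $D$ with high probability, and (3.9) gives $N^n\to0$ uniformly in probability. Hence $X^n$ is tight and every limit solves (4.1). This equation has a unique solution.

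2. By continuity, $\mathcal Jv(t^*,\cdot,\cdot)$ takes a negative value for some $t^*\in(0,T)$. Since $\mathcal JL\ge0$ and $L\le v$, we have $L(t^*,\cdot)<v(t^*,\cdot)$ on a nonempty open set. Apply (3.1) to the diffusion (4.1), which has a positive transition density. This gives
$$L<v\qquad\text{on }[0,t^*)\times\mathbb R^d.\tag{4.2}$$

Fix a limit point $X$, a subsequence converging to it, and a time $s\in(0,t^*)$ at which the finite-dimensional laws converge. Let $s_n$ be the last grid time not after $s$. By (2.1) and Proposition 4.1, there are $\delta,\nu,C_0>0$ with
$$\mathcal Jv(t,x,x+z)+C_01_{|z|>\delta}\ge\nu|z|^2 .$$
Let $E_n$ be the event that some step after $s_n$ exceeds $\delta$ in size.

We bound the cost in three stages. Before $s_n$, apply Lemma 2.5 to $\varphi_\varepsilon$ with $r=0$. From $s_n$ up to and including the first large step, apply it to $v$ with $r=-C_01_{|z|>\delta}$. After that step, use only that all costs are nonnegative. Summing gives
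$$S_n(\mathbb Q_n)\ge\varphi_\varepsilon(0,x_0)+\mathbb E\big[(v-\varphi_\varepsilon)(s_n,X^n_s)\big]-(C_0+\|v\|_\infty)\,\mathbb Q_n(E_n)-o(1).$$
Using $\varphi_\varepsilon\le L$, (3.3) and (4.2), we find
$$\liminf_n\mathbb Q_n(E_n)\ge\frac{\mathbb E[(v-L)(s,X_s)]}{C_0+\|v\|_\infty}>0.\tag{4.3}$$

It remains to show that the large steps survive in the limit, for which we follow [1]. Suppose that $X$ is a.s. continuous on $[s,\infty)$. Take times $s=u_0<\dots<u_J$ of finite-dimensional convergence, with $u_J>T$. On $E_n$, the path $X^n$ moves more than $\delta/2$ from $X^n_{u_j}$ within some $[u_j,u_{j+1}]$. Doob's inequality and uniform integrability give
$$\limsup_n\mathbb Q_n(E_n)\le\frac4\delta\sum_j\mathbb E\big(|\xi_j|-\tfrac\delta4\big)^+\le\frac{16}{\delta^2}\,\mathbb E\Big[1_{\max_j|\xi_j|>\delta/4}\sum_j|\xi_j|^2\Big],$$
where $\xi_j:=X_{u_{j+1}}-X_{u_j}$. For a continuous square integrable martingale, $\sum_j|\xi_j|^2$ converges in $L^1$ and $\max_j|\xi_j|\to0$ as the mesh shrinks. So the right side tends to zero, contradicting (4.3). ∎

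**Remark 4.3 (Short Horizons).** For the pure barycentre, $v$ depends on time only through $T-t$, and $|\nabla^2v|\le C(T-t)$ near $T$. By (2.1), the limit is therefore the diffusion (4.1) for all small $T$, in every dimension. For any $T$, the same bound gives $L=v$ on some $[t_1,T]$ with $t_1<T$. Switching back from $v$ to $\varphi_\varepsilon$ at a time in $(t_1,T)$ in the proof of 2 shows that jumps then occur strictly before $T$.

### 4.2. The case of constant volatilities

The next result shows that the Bachelier setting of [9, 11] is exceptional.

**Theorem 4.4 (Rigidity).** Let Assumption 2.1 hold, with any $d\ge1$ and $K\ge1$.

1. If every $\Sigma_k$ is constant, then for every admissible $f$ and every $g\in C_b^\infty$, we have $L=v$ and $\mathbb Q_n^*$ converges to the law of (4.1).
2. If some $\Sigma_k$ is not constant, there is an admissible $f$ with the following property. For every $T$, $x_0$ and $g\in C_b^\infty$, we have $L(0,x_0)<v(0,x_0)$, and every limit point of $(\mathbb Q_n^*)$ has a jump in $(0,T]$ with positive probability.

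*Proof.* 1. Here $c(x,x+z)=\frac12z^\intercal Az$. So $A+\nabla^2v>0$ implies $\mathcal Jv>0$ off the diagonal, and Theorem 4.2 applies.

2. Since $v(T,\cdot)=f$, it suffices to find an admissible $f$ with $\mathcal Jf<0$ somewhere. For $z=y-x$, put
$$b(x,y):=\int_0^1(1-s)\,z^\intercal A(x+sz)z\,ds .$$

We claim that $c<b$ somewhere. Otherwise, for all $x$ and $y$,
$$\sum_k\pi_kd_k(x,y)^2\ge b(x,y)+b(y,x)=\sum_k\pi_k\int_0^1z^\intercal\Sigma_k^{-1}(x+sz)z\,ds .$$
Then every segment minimises every expert's energy, and so has constant speed. Thus $e^\intercal\Sigma_k^{-1}e$ is constant along each line with direction $e$. Join two points $x,x'$ to a common point that tends to infinity in direction $e$. Both directions tend to $e$ and $\Sigma_k^{-1}$ is bounded, so $e^\intercal\Sigma_k^{-1}(x)e=e^\intercal\Sigma_k^{-1}(x')e$. Hence every $\Sigma_k$ is constant, a contradiction.

Choose $x,y$ and $\varepsilon>0$ with $c(x,y)<(1-\varepsilon)b(x,y)$. Use orthonormal coordinates $(s,w)\in\mathbb R\times\mathbb R^{d-1}$ in which $x=0$ and $y=(l,0)$ with $l>0$. There is $\psi\in C_c^\infty(\mathbb R)$ with
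$$\psi''(s)\ge-(1-\varepsilon)A_{11}(s,0),\qquad\text{with equality on }[0,l].$$
Indeed, cut off the right side, and add a nonnegative bump on each side so that the zeroth and first moments vanish. If $d=1$, take $f=\psi$.

If $d\ge2$, let $0\le\chi\le1$ be smooth, equal to one near $0$, and supported in the unit ball. Take
$$f(s,w):=\psi(s)\,\chi(w/\rho)+M\sqrt{1+|w|^2}\;\chi(w/R).$$
For small $\rho$, the $(1,1)$ entry of $A+\nabla^2f$ is at least $\varepsilon/(2\Lambda)$. For $M$ large, and $R$ large compared with $\rho$, the matrix $A+\nabla^2f$ is then uniformly positive on $|w|\le\rho$. On $|w|>\rho$ we have $\nabla^2f\ge-(CM/R)I$, so $f$ is admissible for large $R$.

In both cases, $\mathcal Jf(x,y)=c(x,y)-(1-\varepsilon)b(x,y)<0$. ∎

### 4.3. The pure barycentre of scalar experts

Disagreement between the experts can produce jumps without any beliefs. Let $d=1$ and $\sigma_k:=\sqrt{\Sigma_k}$. Let $G:=\prod_k\sigma_k^{2\pi_k}$ be the geometric mean of the variances, and define
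$$\mathcal D(x,y):=\frac12\sum_k\pi_k\Big(\int_x^y\frac{dz}{\sigma_k(z)}\Big)^2-\int_x^y(y-z)\Big(\sum_k\frac{\pi_k}{\sigma_k(z)^2}-\frac1{G(z)}\Big)\,dz .$$

**Theorem 4.5 (Explicit Criterion).** Let Assumption 2.1 hold with $d=1$, let $f=g=0$, and suppose that the $\sigma_k$ coincide outside a bounded interval.

1. If $\mathcal D\ge0$ everywhere, then for every $T$ and $x_0$, the barycentres $\mathbb Q_n^*$ converge to the law of (4.1).
2. If $\mathcal D<0$ somewhere, there is $T_0<\infty$ such that, for every $T\ge T_0$ and every $x_0$, each limit point of $(\mathbb Q_n^*)$ has jumps with positive probability.

*Proof.* Put $u(\tau,x):=v(T-\tau,x)$. By uniqueness, $u$ does not depend on $T$ and is defined for all $\tau\ge0$. By (MA), the function $\vartheta:=\partial_\tau u$ satisfies
$$u''=\frac{e^{2\vartheta}}G-A,\qquad\partial_\tau\vartheta=\frac{\vartheta''}{2(A+u'')},\qquad\vartheta(0,\cdot)=\tfrac12\log(AG).$$
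The arithmetic–geometric mean inequality gives $AG\ge1$. So $0\le\vartheta\le C$ for all $\tau$, by the maximum principle. Taylor's formula gives
$$\mathcal Ju(\tau,x,y)=\mathcal D(x,y)+\int_x^y(y-z)\,\frac{e^{2\vartheta(\tau,z)}-1}{G(z)}\,dz.\tag{4.4}$$

1. If $\vartheta(0,\cdot)\equiv0$, then $u=0$ and $\mathcal Ju=c$. Otherwise, the strong maximum principle gives $\vartheta>0$ for $\tau>0$, so (4.4) is positive for $x\ne y$. At $\tau=0$ we again have $\mathcal Ju=c$. Now apply part 1 of Theorem 4.2.

2. Let $X$ be the driftless diffusion with variance $\Sigma_1$, started at $z$. The function $\ell(x,\Sigma_1(x))$ is bounded and compactly supported. Choose a smooth, Lipschitz, convex $\psi$ with $\frac12\Sigma_1\psi''\ge\ell(\cdot,\Sigma_1)$. By Proposition 4.1 and Itô's formula,
$$\int_0^\tau\vartheta(s,z)\,ds=u(\tau,z)\le\mathbb E\,\psi(X_\tau)-\psi(z)\le C\sqrt\tau .$$
For fixed $x,y$, the time average of the last term in (4.4) thus tends to zero. If $\mathcal D(x,y)<0$, then $\mathcal Ju(T_0,x,y)<0$ for some $T_0$. Part 2 of Theorem 4.2 applies for every $T\ge T_0$. ∎

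In case 1, the barycentre has variance $Ge^{-2\vartheta}$. This is the harmonic mean of the experts' variances at maturity. On time average, it approaches their geometric mean as the horizon grows.

**Example 4.6 (Two Experts).** Take $\pi_1=\pi_2=\frac12$ and zero drifts. Let $\sigma_1\equiv1$. Let $\sigma_2$ be smooth with values in $[\frac15,1]$, equal to $\frac15$ on $[0,1]$ and to $1$ outside $[-\varepsilon,1+\varepsilon]$. As $\varepsilon\to0$,
$$\mathcal D(0,6)\to\tfrac14\big(6^2+10^2\big)-\int_0^1(6-z)(13-5)\,dz=34-44<0 .$$
For small $\varepsilon$ and long horizons, every limit point of the barycentres of these two continuous martingales therefore jumps. The two numbers have a simple reading. Per unit of probability moved from $0$ to $6$, diffusing costs $44$, paid for the time spent where the experts disagree. Jumping costs $34$.

## 5. The case with beliefs

We now return to $(P_n)$. Let $S^0$ be the functional $S$ with $f=g=0$, and put
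$$Y:=\int_0^T\mathbf g(t,X_t)\,dt+\mathbf f(X_T).$$
A superscript $\eta$ refers to the data $f=\eta\cdot\mathbf f$ and $g=\eta\cdot\mathbf g$. Value functions are evaluated at $(0,x_0)$.

**Assumption 5.1 (Strict Feasibility).** The origin is an interior point of
$$\{\mathbb E[Y]:X\in\mathcal M(0,x_0),\ S^0(X)<\infty\}.$$

**Theorem 5.2 (Barycentre with Beliefs).** Let Assumptions 2.1 and 5.1 hold. For all large $n$, problem $(P_n)$ has a unique solution, and it equals $\mathbb Q_n^{*,\eta_n}$ for some $\eta_n$. The optimal values converge to
$$\inf\big\{S^0(X):X\in\mathcal M(0,x_0),\ \mathbb E[Y]=0\big\}=\max_\eta L^\eta.\tag{5.1}$$
For every maximiser $\eta^*$, the solutions are asymptotically optimal for the data $(\eta^*\cdot\mathbf f,\eta^*\cdot\mathbf g)$. Hence Theorem 3.5 describes their limit points, and Theorem 4.2 applies if $\eta^*\cdot\mathbf f$ is admissible.

*Proof.* Choose finitely many martingales of finite cost such that the convex hull of their vectors $\mathbb E[Y]$ contains a ball around the origin. They show that $L^\eta\le C-|\eta|/C$. The functions $\eta\mapsto L_n^\eta$ are concave and converge to $L^\eta$ by Theorem 3.3, hence locally uniformly. For large $n$ they therefore have maximisers $\eta_n$, and their maxima converge to $\max_\eta L^\eta$.

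The vector $y_n(\eta):=\mathbb E^{\mathbb Q_n^{*,\eta}}[Y_n]$ is a supergradient of $L_n^\eta$. Since $Y_n$ is bounded, (2.5) gives
$$h\,\mathcal H\big[\mathbb Q_n^{*,\eta'}\,\|\,\mathbb Q_n^{*,\eta}\big]\le C|\eta-\eta'| .$$
By Pinsker's inequality, $y_n$ is continuous. So $L_n^\eta$ is differentiable in $\eta$, and $y_n(\eta_n)=0$.

For every feasible $\mathbb Q$, the objective of $(P_n)$ equals $S_n^\eta(\mathbb Q)$ for all $\eta$. Taking $\eta=\eta_n$ in (2.5) shows that $\mathbb Q_n^{*,\eta_n}$ is the unique solution, with value $L_n^{\eta_n}$. Taking $\eta=\eta^*$ shows asymptotic optimality.

Finally, the function $p(y):=\inf\{S^0(X):\mathbb E[Y]=y\}$ is nonnegative and finite near zero. It is convex, as one sees by randomising between two martingales at time zero. So it has a subgradient at zero. Since $L^\eta=\inf_y(p(y)+\eta\cdot y)$, this proves (5.1). ∎

By (2.5) with $f=g=0$, the solution of $(P_n)$ is also the KL projection of the pure barycentre onto the martingale laws that satisfy the beliefs. The two-stage description in [19] thus remains valid on every grid.

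## 6. Conclusions

For smooth, bounded and uniformly elliptic experts, we identified the high-frequency limit of the value of the martingale KL barycentre problem and described all limit points of its optimisers. The limit charges specific relative entropy for volatility and squared Riemannian distance for jumps. Unless all volatilities are constant, the second term cannot be dropped, and it can make the consensus of continuous models discontinuous.

Uniqueness of the limiting law remains open when jumps occur, and in the borderline case where $\mathcal Jv\ge0$ vanishes off the diagonal. Degenerate or unbounded volatilities, including the Black–Scholes model, are also outside our assumptions.
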